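\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lim}{Lim}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{When Privacy Is Free: The Exact Privacy-Utility Tradeoff of Over-the-Air Statistical Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study parameter estimation over a Gaussian multiple-access channel (MAC) when the processor may learn at most $\rho/n$ nats about any one of $n$ users, even if a fraction $\gamma$ of the users hand it their signals. For every regular parametric model with bounded score, and all but countably many $\gamma$, we determine the exact first-order minimax mean squared error over all common encoders and all bandwidths. The answer is a single-letter variational formula. It is approached by a scheme in which the users' data jam the keys to the statistics that the processor does not need. For $\gamma=0$, one transmission matches a trusted curator in every such model, and the error is given by reverse water-filling. For every $\gamma>0$, provided a positive fraction of the data stays hidden, efficient estimation with $O(1/n)$ leakage is possible if and only if the model lies in a finite-dimensional exponential family. The loss against a curator can then be exponential in the dimension.
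\end{abstract}

\section{Introduction}
A wireless channel adds the signals of everyone who transmits on it. A processor that hears only the sum can learn about a population while seeing little of any member, which makes over-the-air aggregation attractive for private inference \cite{seif}. Lee, Barnes and \"Ozg\"ur \cite{lee} formulated minimax estimation over the Gaussian MAC. Zhan \cite{zhan} observed that uncoded transmission of $d$-dimensional Gaussian or Bernoulli samples leaks only $O(d/n)$ nats per user, so that privacy comes for free. The same paper adds Gaussian noise to protect a user when the other users' data are exposed. Elkordy et al.\ \cite{elkordy} proved related upper bounds for secure aggregation of gradients. These privacy results concern particular linear encoders. They leave open the best possible tradeoff, and whether free privacy is a property of the channel or of models whose sufficient statistics happen to be sums.

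Exact first-order results are known in neighboring settings. Smith \cite{smith} constructed efficient differentially private estimators for a trusted curator. Steinberger \cite{steinberger} found the optimal variance for a scalar parameter under local differential privacy and attained it in two rounds. The second round is used because the best statistic depends on the unknown parameter. In a single round, the users would seem to need a statistic for every parameter value, and each statistic leaks.

Additive randomized encodings \cite{halevi} suggest a way around this difficulty: a sum can reveal a prescribed function of the inputs and almost nothing else \cite{bitansky}. That guarantee is against the receiver alone. If some users disclose their signals, the receiver can subtract them and substitute signals of its own. This attack motivates the robust encodings of \cite{halevi} and underlies the lower bounds of \cite{balcer,cheu}, which bound the order of the sample complexity of specific tasks in the shuffle model.

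In this work we determine the tradeoff, including the constant, for all regular models with bounded score (Theorem~\ref{main}). The converse extracts from an arbitrary scheme an influence function for each parameter value and one covariance kernel for the noise. It combines H\'ajek projection \cite{vdv}, shared rejection sampling \cite{holenstein}, the substitution attack, and a comparison of correlation with mutual information in the spirit of \cite{barnes}. The matching scheme implements conditional disclosure of secrets \cite{gertner} by data-dependent jamming. Without collusion it equals a trusted curator (Theorem~\ref{curator}). This is qualitatively anticipated by \cite{bitansky}, but our scheme uses a common encoder, vanishing power, and a bandwidth independent of $n$. With collusion, free privacy characterizes exponential families (Theorem~\ref{free}), just as sufficiency does in the theorem of Darmois, Koopman and Pitman \cite{koopman}.

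Section II sets up the problem. Section III states and proves the exact tradeoff. Section IV evaluates it and compares it with a trusted curator, and Section V concludes. Three technical lemmas are proved in the appendices.

\section{Problem Formulation}
There are $n$ users with i.i.d.\ samples $U_i\sim p_\theta$, where $\theta\in\Theta\subset\R^d$. As in \cite{zhan}, all users apply the same encoder $f$. It may depend on $n$ and use private randomness. User $i$ sends $X_i=f(U_i)\in\R^s$ subject to $\E_\theta\|X_i\|^2\le sP$, and the processor forms an estimate $\hat\theta(Y)$ from
\[
Y=\sum_{i=1}^nX_i+Z,\qquad Z\sim\mathcal N(0,\sigma_0^2I_s).
\]
Here $P>0$ and $\sigma_0>0$ are fixed.

\begin{definition}\label{regular}
A model is \emph{regular} if $\Theta$ is compact and convex with nonempty interior, and the densities $p_\theta$ with respect to one member $\mu$ of the family are distinct and satisfy the following conditions.
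\begin{enumerate}
\item $|\log p_\theta(u)-\log p_{\theta'}(u)|\le\Lambda\|\theta-\theta'\|$ for all $u,\theta,\theta'$.
\item The map $\theta\mapsto\log p_\theta$ is continuously differentiable into $L^2(\mu)$. Its derivative $\ell_\theta$, the score, has nonsingular covariance $J_\theta$ under $p_\theta$.
\end{enumerate}
\end{definition}

Examples are smooth identifiable positive models on finite alphabets with nonsingular $J_\theta$, Cauchy and Laplace location families, and mixtures of two known components with weight bounded away from $0$ and $1$. In a regular model $c^{-1}\le p_\theta\le c$ for a constant $c$, and $\nabla p_\theta=p_\theta\ell_\theta$ is continuous in $L^2(\mu)$. Models are regular throughout, except in Corollary~\ref{three}.

\begin{definition}
Fix $0\le\gamma\le\kappa\le1$ and sets $\mathcal T\subseteq\mathcal D\subseteq\{2,\dots,n\}$ of sizes $\lfloor\gamma(n-1)\rfloor$ and $\lfloor\kappa(n-1)\rfloor$. The \emph{leakage} of a scheme is
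\[
L_\theta=I_\theta(U_1;Y\mid X_{\mathcal T},U_{\mathcal D}).
\]
\end{definition}

Thus the processor knows a fraction $\kappa$ of the data and a fraction $\gamma$ of the signals. The mutual information and conditional mutual information metrics of \cite{zhan} are $(\gamma,\kappa)=(0,0)$ and $(0,1)$. A coalition that shares everything is $\gamma=\kappa$. We write
\[
t=1-\gamma,\qquad h=1-\kappa,
\]
and let $H\supseteq H'$ be the complements of $\mathcal T$ and $\mathcal D$ in $\{1,\dots,n\}$. With $Y_H=Z+\sum_{i\in H}X_i$, independence gives
\begin{equation}\label{honest}
L_\theta=I_\theta(U_1;Y_H\mid U_{H\setminus H'}).
\end{equation}

For a fixed continuous weight $w:\Theta\to(0,\infty)$, the minimax error is
\[
R_n(\epsilon)=\inf\Big\{\sup_\theta w(\theta)\E_\theta\|\hat\theta-\theta\|^2:\ \sup_\theta L_\theta\le\epsilon\Big\},
\]
where the infimum is over $s$, $f$ and $\hat\theta$. We take $\epsilon=\rho/n$ with $\rho>0$ fixed. This is the scale at which the cost of privacy is comparable to the sampling error.

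\section{Gated Over-the-Air Estimation: The Exact Tradeoff}
\subsection{A Single-Letter Formula}
Let $\varphi\in L^2(\mu)^k$, let $\Gamma\succeq0$ be a $k\times k$ matrix, and put $S=\Cov_\theta\varphi$. Define
\begin{equation}\label{lambda}
\lambda_\theta(\varphi,\Gamma)=\sup_{g\in L^2(\mu)^k}\Big\{\tr\Cov_\theta(\varphi,g)-\tfrac12\tr\big[(hS+\Gamma)\Cov_\theta g\big]\Big\}.
\end{equation}
This plays the role of $n$ times the leakage of $n^{-1/2}\sum_i\varphi(U_i)+\mathcal N(0,\Gamma)$. The term $hS$ is the cover provided by the hidden data.

\begin{lemma}\label{props}
(a) If $hS+\Gamma\succ0$, then $\lambda_\theta(\varphi,\Gamma)=\frac12\tr[S(hS+\Gamma)^{-1}]$.

(b) $\lambda_\theta$ is lower semicontinuous in $(\varphi,\Gamma)$ and nonincreasing in $\Gamma$. For every matrix $B$, $\lambda_\theta(B\varphi,B\Gamma B^\top)\le\lambda_\theta(\varphi,\Gamma)$.

(c) $\lambda_\theta(\varphi,\Gamma)=\lim_{\eta\downarrow0}\lambda_\theta(\varphi,\Gamma+\eta I)$. In particular, $\lambda_\theta(\varphi,0)=\rank(S)/(2h)$ if $S\ne0$.
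\end{lemma}
\begin{IEEEproof}
For (a), complete the square; the maximizer is $g=(hS+\Gamma)^{-1}\varphi$. For (b), each term in (\ref{lambda}) is continuous and nonincreasing in $\Gamma$, and the term for $(B\varphi,B\Gamma B^\top)$ at $g$ equals the term for $(\varphi,\Gamma)$ at $B^\top g$. Part (c) follows from (a) and (b).
\end{IEEEproof}

Say that $\theta'$ is \emph{reachable} from $\theta$ if it belongs to
\[
N_\gamma(\theta)=\{\theta'\in\Theta:\ p_{\theta'}\ge(1-\gamma)p_\theta\ \ \mu\text{-a.e.}\}.
\]
These are the populations that the processor can imitate by replacing a fraction $\gamma$ of the users.

\begin{definition}
A \emph{design} consists of functions $\psi_\theta\in L^2(\mu)^d$ with $\E_\theta[\psi_\theta\ell_\theta^\top]=I_d$, one for each $\theta\in\Theta$, and a positive semidefinite kernel $\Gamma(\theta,\theta')\in\R^{d\times d}$. Its risk is
\[
v(\theta)=\tr\Cov_\theta\psi_\theta+\tr\Gamma(\theta,\theta).
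\]
For finite $F\subset\Theta$, let $\psi_F$ be the stacked functions and $\Gamma_F$ the corresponding block matrix. The design is \emph{$(\gamma,\rho)$-private} if
\[
\lambda_\theta(\psi_F,\Gamma_F)\le\rho\quad\text{for all $\theta$ and all finite }F\subseteq N_\gamma(\theta).
\]
Let $V_\gamma(\rho)$ be the infimum of $\sup_\theta w(\theta)v(\theta)$ over such designs.
\end{definition}

With $h$, $w$ and $\rho$ fixed, $V_\gamma$ is nondecreasing in $\gamma\in[0,1]$. Write $V_{\gamma-}$ and $V_{\gamma+}$ for its one-sided limits, with $V_{0-}=V_0$ and $V_{1+}=V_1$.

\begin{theorem}\label{main}
For every regular model, all $0\le\gamma\le\kappa\le1$ and all $\rho>0$,
\[
V_{\gamma-}(\rho)\le\liminf_{n\to\infty}nR_n(\rho/n)\le\limsup_{n\to\infty}nR_n(\rho/n)\le V_{\gamma+}(\rho).
\]
Hence $nR_n(\rho/n)\to V_\gamma(\rho)$, except possibly at the countably many jumps of $\gamma\mapsto V_\gamma(\rho)$. The lower bound holds without a power constraint. The upper bound is approached within any fixed tolerance with $s$ independent of $n$ and energy $O(1/n)$ per user.
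\end{theorem}

There is no jump at $\gamma=1$, because $N_\gamma(\theta)=\Theta$ for $\gamma\ge1-c^{-2}$. Theorem~\ref{curator} shows that there is none at $\gamma=0$. The two halves of Theorem~\ref{main} are Propositions~\ref{converse} and \ref{achieve}.

\subsection{Converse: Every Scheme Contains a Design}
The following lemma turns correlation into leakage.

\begin{lemma}\label{dv}
Suppose that, given $\xi$, $U$ has law $p_\vartheta$, where $\vartheta=\vartheta_n(\xi)\to\theta$ uniformly. Let $\Xi=\Xi_n$ have bounded second moments, with $\E[\|\Xi\|^2\mathbf 1\{\|\Xi\|>\eta\sqrt n\}]\to0$ for every $\eta>0$. Then for bounded $g$,
\[
nI(U;\Xi\mid\xi)\ge\sqrt n\,\E[\Xi^\top(g(U)-\E_\vartheta g)]-\tfrac12\tr\big[\E[\Xi\Xi^\top]\Cov_\theta g\big]-o(1).
\]
\end{lemma}

\begin{proposition}\label{converse}
$\liminf_nnR_n(\rho/n)\ge V_{\gamma-}(\rho)$.
\end{proposition}
\begin{IEEEproof}
Take schemes with leakage at most $\rho/n$ whose weighted error, multiplied by $n$, tends to $V<\infty$ along a subsequence. Let $\Lim$ denote the limit along a fixed free ultrafilter on that subsequence. We construct a design with $wv\le V$. It will be $(\gamma',\rho)$-private for all $\gamma'<\gamma$, and $(0,\rho)$-private if $\gamma=0$.

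\emph{Step 1: one probability space for all parameters.} For each $\theta$, choose a cube $\mathcal C_\theta\subset\Theta$ of side $n^{-1/4}$ that shrinks to $\theta$. Let $\xi$ be uniform on $[0,1]^d$, and let $\vartheta_\theta$ be its image in $\mathcal C_\theta$. Independently, draw $Z$ and an infinite i.i.d.\ sequence of points $(U_j,X_j,Q_j)$, where $U_j\sim\mu$, $X_j=f(U_j)$, and $Q_j$ is independent and uniform on $[0,c]$.

The \emph{$\theta$-sample} consists of the first $n$ points with $Q_j\le p_{\vartheta_\theta}(U_j)$. Given $\xi$, it is an i.i.d.\ sample of users with parameter $\vartheta_\theta$. Apply $\hat\theta$ to $Z$ plus the sum of its signals, and let $T_\theta$ be the projection of the result onto $\mathcal C_\theta$. Put
\[
A_\theta=\sqrt n\,(T_\theta-\E[T_\theta\mid\xi]),\qquad
G_\theta(g)=\frac1{\sqrt n}\sum_{j\in\theta\text{-sample}}\big(g(U_j)-\E_{\vartheta_\theta}g\big).
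\]
Projection does not increase the error, so $\Lim\E\|A_\theta\|^2\le V/w(\theta)$. Also $\|A_\theta\|\le\sqrt d\,n^{1/4}$, and $\E[G_\theta(g)G_\theta(g')]\to\Cov_\theta(g,g')$.

\emph{Step 2: the design.} By the Riesz representation theorem there is $\psi_\theta\in L^2(\mu)^d$ such that $\Lim\E[A_\theta G_\theta(g)]=\Cov_\theta(\psi_\theta,g)$ for every $g\in L^2(\mu)$. Set
\[
W_\theta=A_\theta-G_\theta(\psi_\theta),\qquad\Gamma(\theta,\theta')=\Lim\E[W_\theta W_{\theta'}^\top].
\]
The kernel $\Gamma$ is positive semidefinite, because all the $W_\theta$ live on one space. By construction,
\begin{equation}\label{orth}
\Lim\E[W_\theta G_\theta(g)]=0\quad\text{for all }g\in L^2(\mu).
\end{equation}
Therefore $v(\theta)=\Lim\E\|A_\theta\|^2\le V/w(\theta)$.

The function $\vartheta\mapsto\E[T_\theta\mid\vartheta_\theta=\vartheta]$ is within $O(n^{-1/2})$ of the identity on $\mathcal C_\theta$. Integrating between opposite faces shows that its Jacobian has average $I_d+O(n^{-1/4})$ over the cube. The Jacobian equals $\E[A_\theta G_\theta(\ell_\vartheta)^\top\mid\vartheta_\theta=\vartheta]$. Continuity of the score now gives
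\begin{equation}\label{jac}
\E[A_\theta G_\theta(\ell_\theta)^\top]\to I_d.
\end{equation}
Thus $\E_\theta[\psi_\theta\ell_\theta^\top]=I_d$, and we have a design.

\emph{Step 3: privacy for $\gamma>0$.} Fix $\gamma'<\gamma$, a parameter $\theta$, a finite $F\subseteq N_{\gamma'}(\theta)$, and $\tau\in(t,1-\gamma')$. \emph{Mark} point $j$ if $Q_j\le\tau p_\theta(U_j)$. For large $n$ we have $\tau p_\theta\le p_{\vartheta_{\theta'}}$ for all $\theta'\in F$, so a marked point passes all these acceptance tests.

Let the first $|H|$ marked points play the users in $H$, and write $U_{(1)},U_{(2)},\dots$ for their data. The first $|H'|$ of them play $H'$, and the first plays user $1$. Let $\mathcal S$ consist of $\xi$, all marks, and all points outside $H$. The pairs $(U,X)$ in $H$ are i.i.d.\ with parameter $\theta$, and they and $Z$ are independent of $\mathcal S$.

The number $N$ of marked points in a $\theta'$-sample is binomial$(n,\tau)$, while $|H|/n\to t<\tau$. Hence the event $E$ that $H$ is contained in the $\theta'$-sample for every $\theta'\in F$ has probability $1-e^{-\Omega(n)}$. This event is determined by $\mathcal S$. Put
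\[
G'=\frac1{\sqrt n}\sum_{i\le|H'|}\big(\psi_F(U_{(i)})-\E_\theta\psi_F\big),\qquad\Xi=\mathbf 1_E\,(W_F+G').
\]
On $E$, each $A_{\theta'}$ is a function of $Y_H$ and $\mathcal S$, and the data of $H'$ cancel between $G_{\theta'}(\psi_{\theta'})$ and $G'$. So $\Xi$ is a function of $(Y_H,U_{H\setminus H'},\mathcal S)$. By (\ref{honest}),
\begin{equation}\label{dpi}
I(U_{(1)};\Xi\mid\xi)\le L_\theta\le\rho/n.
\end{equation}

We next show that $W_F$ is asymptotically uncorrelated with the data of $H$. Let $g$ be a bounded scalar function with $\E_\theta g=0$, and let $\theta'\in F$. Write $\Sigma_g$ for the sum of $g(U_j)$ over the $N$ marked points of the $\theta'$-sample. Uniformly in $i\le|H|$,
\begin{align}
\sqrt n\,\E[W_{\theta'}g(U_{(i)})]
&=\sqrt n\,\E\big[W_{\theta'}\mathbf 1\{N\ge|H|\}\Sigma_g/N\big]+o(1)\notag\\
&=\E\big[W_{\theta'}\Sigma_g/(\tau\sqrt n)\big]+o(1)\notag\\
&=\E\big[W_{\theta'}G_{\theta'}(gp_\theta/p_{\theta'})\big]+o(1).\label{transfer}
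\end{align}
The first equality holds because $W_{\theta'}$ is symmetric in its sample and the marked points are exchangeable given the marks. The second follows from Cauchy--Schwarz, the bound $\E[\Sigma_g^2\mid N]\le N\|g\|_\infty^2$, and
\[
\E\Big[\Big(\frac{n\mathbf 1\{N\ge|H|\}}N-\frac1\tau\Big)^2\frac Nn\Big]\to0.
\]
For the third, condition on $\xi$, $Z$, and the data and signals of the sample. Point $j$ is then marked with probability $\tau p_\theta(U_j)/p_{\vartheta_{\theta'}}(U_j)$. The function $gp_\theta/p_{\vartheta_{\theta'}}$ is centered under $p_{\vartheta_{\theta'}}$ and converges uniformly to $gp_\theta/p_{\theta'}$.

By (\ref{orth}), the expression (\ref{transfer}) has $\Lim$ equal to zero. Summing over $i\le|H'|$ and approximating $\psi_F$ in $L^2$ by bounded functions gives $\Lim\E[W_FG'^\top]=0$. Consequently, for bounded centered vector functions $g$,
\[
\Lim\E[\Xi\Xi^\top]\preceq h\Cov_\theta\psi_F+\Gamma_F,\qquad
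\Lim\sqrt n\,\E[\Xi^\top g(U_{(1)})]=\tr\Cov_\theta(\psi_F,g).
\]

The squared norms of $G'$ and $G_{\theta'}(\psi_{\theta'})$ are uniformly integrable. To see this, split $\psi_F$ into a bounded part, whose normalized sums have bounded fourth moments, and a part that is small in $L^2$. Since $\|A_{\theta'}\|=o(\sqrt n)$, Lemma~\ref{dv} applies to $\Xi$, with $\vartheta\equiv\theta$. Together with (\ref{dpi}), it shows that every term of (\ref{lambda}) with bounded $g$ is at most $\rho$. By density, $\lambda_\theta(\psi_F,\Gamma_F)\le\rho$.

\emph{Step 4: privacy for $\gamma=0$.} Now $N_0(\theta)=\{\theta\}$. Let $H$ be the $\theta$-sample itself, center $G'$ at $\vartheta_\theta$, and put $\Xi=W_\theta+G'$. Given $\xi$, this is a function of the output and $U_{\mathcal D}$, so $I(U_{(1)};\Xi\mid\xi)\le\rho/n$. Symmetry gives
\[
\sqrt n\,\E[W_\theta(g(U_{(i)})-\E_{\vartheta_\theta}g)]=\E[W_\theta G_\theta(g)].
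\]
This replaces (\ref{transfer}), and the rest of Step 3 applies with $\vartheta=\vartheta_\theta$.
\end{IEEEproof}

\subsection{Achievability: Gated Over-the-Air Schemes}
Fix $\gamma'\in(\gamma,1)$, or $\gamma'=1$ if $\gamma=1$. Take a $(\gamma',\rho)$-private design with $wv\le V$, and a tolerance $\eta>0$. We first reduce it to finitely many bounded statistics.

\begin{lemma}\label{finite}
For every small $\delta>0$ there are a finite $\delta/2$-net $F$ of $\Theta$, a bounded function $\varphi=(\varphi_0,(\varphi_{\theta'})_{\theta'\in F})$, a matrix $\Gamma\succ0$, and $\rho_1<\rho$ with the following properties.
\begin{enumerate}
\item[(i)] $\|\E_\theta\varphi_0-\E_{\theta'}\varphi_0\|\ge\|\theta-\theta'\|$ for all $\theta,\theta'\in\Theta$.
\item[(ii)] If $\theta'\in F$ and $\|\theta-\theta'\|\le\delta$, then $D_{\theta,\theta'}=\E_\theta[\varphi_{\theta'}\ell_\theta^\top]$ satisfies $\|D_{\theta,\theta'}-I_d\|\le\frac12$ and
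\[
w(\theta)\tr\big[D_{\theta,\theta'}^{-1}(\Cov_\theta\varphi_{\theta'}+\Gamma_{\theta'\theta'})D_{\theta,\theta'}^{-\top}\big]\le V+\eta.
\]
\item[(iii)] For every $\theta$, the restriction of $(\varphi,\Gamma)$ to block $0$ and the blocks in $F\cap N_{\gamma'}(\theta)$ has $\lambda_\theta\le\rho_1$.
\end{enumerate}
\end{lemma}

The unreachable blocks must be hidden, although the users do not know $\theta$. Suppose $\gamma<1$. Put $t'=1-\gamma'<t$, and take $\delta$ so small that
\[
\beta_0=e^{\Lambda\delta}<\beta_1=e^{-\Lambda\delta}\,t/t'.
\]
If $\theta'\notin N_{\gamma'}(\theta)$, the set $\{p_{\theta'}<t'p_\theta\}$ has positive measure. Adding a small constant to its indicator and rescaling gives a function $q$, bounded above and away from zero, with $\E_{\theta'}q=1<t'\E_\theta q$.

For each $\theta'\in F$, collect one such function for each $\theta$ in a finite $\delta$-net of $\{\theta:\theta'\notin N_{\gamma'}(\theta)\}$. Call these functions the \emph{locks} of block $\theta'$. By condition 1 of Definition~\ref{regular},
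\begin{align}
\|\theta-\theta'\|\le\delta&\ \Longrightarrow\ \E_\theta q\le\beta_0\text{ for every lock $q$ of $\theta'$},\label{open}\\
\theta'\notin N_{\gamma'}(\theta)&\ \Longrightarrow\ t\,\E_\theta q\ge\beta_1\text{ for some lock $q$ of $\theta'$}.\label{closed}
\end{align}
Locks of different blocks are treated as distinct. Block $0$ has no locks. If $\gamma=1$, no block has any.

\begin{definition}[Gated encoder]
Fix constants $a,b>0$. For each lock $q$, user $i$ draws an independent mask $M_{iq}\sim\mathcal N(0,a^2I_d/n)$. Let $M_i$ be the vector whose block $\theta'$ is the sum of $M_{iq}$ over the locks of $\theta'$. The user first transmits
\[
\sigma_0\Gamma^{-1/2}\big(\varphi(U_i)/\sqrt n+M_i\big).
\]
Each lock $q$ is then given $s_b=\lceil e^{b(\beta_0+\beta_1)/2}\rceil$ \emph{slots} of $d$ channel uses. In each slot the user transmits $aM_{iq}$ plus a Poisson$(bq(U_i)/n)$ number of \emph{jamming} vectors with law $\mathcal N(0,a^6I_d)$. All these draws are independent given $U_i$.
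\end{definition}

The bandwidth does not depend on $n$. The energy per user is $O(1/n)$, so the power constraint holds for large $n$. After rescaling the first part of the output, the processor has
\[
\tilde Y=\frac1{\sqrt n}\sum_i\varphi(U_i)+M+\mathcal N(0,\Gamma),\qquad M=\sum_iM_i.
\]
One unjammed slot reveals the total mask $M_q=\sum_iM_{iq}$ of its lock, up to noise of size $\sigma_0/a$. Colluders can remove their own jamming but not that of $H$.

Let $\mathbf N$ list, slot by slot, the number of jamming vectors sent by $H$. Given $\mathbf N$, the masks of $H$ and the slot outputs in $Y_H$ are jointly Gaussian and independent of the data. Let $C_{\mathbf N}$ be the conditional covariance of $\sum_{i\in H}M_i$ given those outputs and $\mathbf N$. It is block diagonal. If every slot of some lock of $\theta'$ is jammed by $H$, then
\begin{equation}\label{mask}
(C_{\mathbf N})_{\theta'\theta'}\succeq\Big(\frac1{ta^2}+\frac{s_b}{a^4}\Big)^{-1}I_d.
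\end{equation}

\begin{lemma}\label{leak}
Let $\theta_n\to\theta$ and $S=\Cov_\theta\varphi$. The gated encoder satisfies
\[
\limsup_n nL_{\theta_n}\le\tfrac12\E\tr\big[S(hS+\Gamma+C_{\mathbf N})^{-1}\big],
\]
where, on the right, the entries of $\mathbf N$ are independent and those of lock $q$ are Poisson$(bt\,\E_\theta q)$.
\end{lemma}

We also need a consequence of the block inversion formula. Let $\Pi$ be a coordinate projection, and let $B_0$ be the principal submatrix of $B$ on the remaining coordinates. Uniformly over compact sets of matrices $B\succ0$,
\begin{equation}\label{schur}
(B+K\Pi)^{-1}\to B_0^{-1}\oplus0\qquad\text{as }K\to\infty.
\end{equation}

\begin{proposition}\label{achieve}
$\limsup_nnR_n(\rho/n)\le V_{\gamma+}(\rho)$.
\end{proposition}
\begin{IEEEproof}
\emph{Leakage.} Consider the law of $\mathbf N$ in Lemma~\ref{leak}. By (\ref{closed}), every block outside $N_{\gamma'}(\theta)$ has a fully jammed lock, except with probability at most $|F|s_be^{-b\beta_1}$. This tends to $0$ as $b\to\infty$. On the exceptional event, the trace in the lemma is at most $\tr(S\Gamma^{-1})$, which does not depend on $a$ or $b$. Off that event, (\ref{mask}), (\ref{schur}) and (iii) bound it by $2\rho_1+o(1)$ as $a\to\infty$, uniformly in $\theta$. Take $b$ large and then $a$ large. By compactness of $\Theta$, $\limsup_n n\sup_\theta L_\theta<\rho$.

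\emph{Estimator.} Let $\tilde\theta$ minimize $\|\tilde Y_0/\sqrt n-\E_\vartheta\varphi_0\|$ over $\vartheta\in\Theta$. Let $(\chi_{\theta'})_{\theta'\in F}$ be a continuous partition of unity subordinate to the open $\delta$-balls around $F$. Select block $\theta'$ with probability $\chi_{\theta'}(\tilde\theta)$. For each of its locks, let $\hat M_q$ be the slot output of least norm, divided by $a$. Compute
\[
\Delta=D_{\tilde\theta,\theta'}^{-1}\Big(\tilde Y_{\theta'}-\sum_q\hat M_q-\sqrt n\,\E_{\tilde\theta}\varphi_{\theta'}\Big).
\]
Output $\hat\theta=\tilde\theta+\bar\Delta/\sqrt n$, where $\bar\Delta$ is the projection of $\Delta$ onto a centered ball of radius $K'$. Averaging over the selection removes the randomization without increasing the error.

\emph{Error.} All estimates below are uniform in $\theta$. First suppose that the true $M_q$ are used and the projection is omitted. By (i),
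\[
\|\tilde\theta-\theta\|\le2\|\tilde Y_0/\sqrt n-\E_\theta\varphi_0\|,
\]
so $\sqrt n(\tilde\theta-\theta)$ and $\Delta$ have bounded fourth moments. By continuity of $\chi$, the selected block can be coupled to agree, with probability $1-o(1)$, with a draw from $\chi(\theta)$ that is independent of $Y$. Such a draw lies within $\delta$ of $\theta$. A Taylor expansion of $\E_{\tilde\theta}\varphi_{\theta'}$ gives
\[
\sqrt n(\hat\theta-\theta)=D_{\theta,\theta'}^{-1}\big(\tilde Y_{\theta'}-M_{\theta'}-\sqrt n\,\E_\theta\varphi_{\theta'}\big)+o_P(1).
\]
By (ii) and uniform integrability, $n$ times the weighted error is at most $V+\eta+o(1)$. Fix $K'$ so large that the projection adds at most $\eta$.

With the projection in place, $\sqrt n(\hat\theta-\theta)$ has fourth moment bounded independently of $a$ and $b$, whichever masks are used. It therefore suffices to make $\hat M_q-M_q$ small in probability. By (\ref{open}), a lock of the selected block has no unjammed slot with probability at most $\exp(-s_be^{-b\beta_0})+o(1)$, which is small for large $b$. An unjammed slot has standard deviation $\sqrt{a^4+\sigma_0^2}$, and a jammed slot has standard deviation at least $a^3$. For fixed $b$, as $a\to\infty$, the slot of least norm is therefore unjammed with probability tending to one, provided an unjammed slot exists. In that case $\hat M_q-M_q=O_P(1/a)$.

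Taking $b$ and then $a$ large enough for both leakage and error gives $\limsup_nnR_n(\rho/n)\le V+3\eta$. Finally let $\eta\downarrow0$, $V\downarrow V_{\gamma'}(\rho)$ and $\gamma'\downarrow\gamma$.
\end{IEEEproof}

\section{Free Privacy: Over-the-Air Vs Trusted Curator}
A \emph{trusted curator} sees all the data and releases any randomized function $Y$ of them, subject to $I_\theta(U_i;Y\mid U_{\mathcal D})\le\rho/n$ for all $\theta$, all $i$, and all sets $\mathcal D\not\ni i$ of the given size. Randomly permuting the inputs preserves this constraint and the error, so we may assume that the curator is symmetric.

\subsection{No Leaked Signals: One Transmission Matches a Curator}
Let $\omega_1,\dots,\omega_d$ be the eigenvalues of $J_\theta^{-1}$. Put $\nu=0$ if $2h\rho\ge d$. Otherwise let $\nu>0$ be the unique solution of $\sum_j\min\{1/h,\sqrt{\omega_j}/\nu\}=2\rho$, where $1/0=\infty$. Define
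\[
v^*_\theta(\rho)=\sum_{j=1}^d\max\{\omega_j,\ \kappa\omega_j+\nu\sqrt{\omega_j}\}.
\]
For conditional mutual information, where $\kappa=1$, this equals $\tr J_\theta^{-1}+(\tr J_\theta^{-1/2})^2/(2\rho)$.

\begin{theorem}\label{curator}
For $\gamma=0$ and every $\kappa$,
\[
\lim_nnR_n(\rho/n)=V_0(\rho)=V_{0+}(\rho)=\max_\theta w(\theta)v^*_\theta(\rho).
\]
The minimax error of a trusted curator has the same limit.
\end{theorem}
\begin{IEEEproof}
Steps 1, 2 and 4 of Proposition~\ref{converse} use symmetry but not additivity. Hence $V_0$ is also a lower bound for a curator, who can in turn simulate any over-the-air scheme. It remains to evaluate $V_0$ and $V_{0+}$.

\emph{Lower bound.} In a $(0,\rho)$-private design, put $S=\Cov_\theta\psi_\theta$ and $B=hS+\Gamma(\theta,\theta)$. The constraint $\E_\theta[\psi_\theta\ell_\theta^\top]=I_d$ gives $S\succeq J_\theta^{-1}$. By Lemma~\ref{props}, $B\succ0$ and $\tr(J_\theta^{-1}B^{-1})\le2\rho$. In an eigenbasis of $J_\theta$, using $(B^{-1})_{jj}\ge1/B_{jj}$, we obtain
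\[
B_{jj}\ge h\omega_j,\qquad\sum_j\frac{\omega_j}{B_{jj}}\le2\rho,\qquad v(\theta)=\kappa\tr S+\tr B\ge\sum_j(\kappa\omega_j+B_{jj}).
\]
This convex program is minimized by $B_{jj}=\max\{h\omega_j,\nu\sqrt{\omega_j}\}$. Thus $v(\theta)\ge v_\theta^*(\rho)$.

\emph{Upper bound.} The pair
\[
\psi^*_\theta=J_\theta^{-1}\ell_\theta,\qquad\Gamma^*_\theta=(\nu J_\theta^{-1/2}-hJ_\theta^{-1})_+
\]
is continuous in $\theta$, has risk $v^*_\theta(\rho)$, and has $\lambda_\theta\le\rho$. Partition $\Theta$ by a cubic grid of mesh $\delta$, and pick a representative $z$ in each cell. For $\theta$ in the cell of $z$, put
\[
D=\E_\theta[\psi^*_z\ell_\theta^\top],\qquad\psi_\theta=D^{-1}\psi^*_z,\qquad W_\theta=D^{-1}\big((\Gamma_z^*)^{1/2}\zeta+\eta\zeta_z\big),
\]
where $\zeta$ and the $\zeta_z$ are independent standard Gaussian vectors. Let $\Gamma$ be the covariance kernel of $W$. As $\delta\to0$, the risk of this design tends uniformly to $v_\theta^*(\rho)+d\eta^2$.

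Every member of $N_{\gamma'}(\theta)$ is within $\gamma'$ of $p_\theta$ in total variation. By compactness and identifiability, for small $\gamma'>0$ each such set has diameter below $\delta$, and so meets $k\le2^d$ cells. By Lemma~\ref{props}(b), the leakage at $\theta$ is at most that of the stack of these $k$ representatives with their noises. The noise covariance of the stack is at least $\eta^2I$. By Lemma~\ref{props}(a) and uniform continuity, as $\delta\to0$ its leakage differs by a uniform $o(1)$ from the value for $k$ identical copies, namely
\[
\tfrac12\tr\big[J_\theta^{-1}(hJ_\theta^{-1}+\Gamma_\theta^*+\eta^2I/k)^{-1}\big].
\]
The maximum of this expression over $\theta$ and $k\le2^d$ is strictly below $\rho$. Choosing $\eta$, then $\delta$, then $\gamma'$ small proves $V_{0+}\le\max_\theta w(\theta)v_\theta^*(\rho)$.
\end{IEEEproof}

The three models of \cite{zhan} can now be solved for all $\gamma$ and $\kappa$. They are $\mathcal N(\theta,\sigma^2I_d)$ with $\|\theta\|\le B\sqrt d$, the product Bernoulli model on $[0,1]^d$, and its restriction to $\sum_j\theta_j\le m$, where $0<m\le d/2$.

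\begin{corollary}\label{three}
Let $w=1$, and let $R_0$ be $d\sigma^2$, $d/4$ and $m(1-m/d)$ in these three models, respectively. Then
\[
\lim_nnR_n(\rho/n)=R_0\max\Big\{1,\ \kappa+\frac d{2\rho}\Big\}.
\]
\end{corollary}
\begin{IEEEproof}
For the upper bound, send $\sigma_0U_i/\sqrt{nx}$ with $x>(R_0/d)(d/(2\rho)-h)_+$, and use the unbiased linear estimator. Its error is at most $(R_0+dx)/n$. If $\omega_j$ are the coordinate variances of $U$, then uniformly in $\theta$,
\[
nL_\theta\le\tfrac12\sum_j\frac{\omega_j}{h\omega_j+x}+o(1).
\]
For Gaussian data this is the Gaussian channel formula. For Bernoulli data it is Lemma~\ref{leak} without locks, whose proof then needs only a bounded $\varphi$ with continuous covariance. Since $\sum_j\omega_j\le R_0$, concavity shows that the bound is eventually below $\rho$.

For the lower bound it suffices to take $\gamma=0$, since leaking signals cannot decrease $L_\theta$. In the Bernoulli models, apply Theorem~\ref{curator} to a regular submodel containing the point with all coordinates $1/2$, respectively $m/d$. In the Gaussian model, repeat Steps 1, 2 and 4 of Proposition~\ref{converse} at a single $\theta$, drawing the sample directly and taking $\psi_\theta(u)=u$ and $g$ linear. For such $g$, (\ref{orth}) follows from (\ref{jac}). Lemma~\ref{dv} holds without truncation, because the log moment generating function is quadratic. The maximizer in Lemma~\ref{props}(a) is linear, so the lower bound in the proof of Theorem~\ref{curator} applies.
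\end{IEEEproof}

Hence the two robust Bernoulli schemes of \cite{zhan} are first-order optimal under conditional mutual information, even against a curator. The factor $1+B^2/\sigma^2$ in the privacy cost of its Gaussian scheme can be removed.

\subsection{Leaked Signals: Only Exponential Families Keep Free Privacy}
Say that \emph{privacy is free at level $\rho$} if $nR_n(\rho/n)\to1$ for the weight $w(\theta)=1/\tr J_\theta^{-1}$. This means that the non-private Cram\'er--Rao value is attained uniformly in $\theta$.

The \emph{rank} $r\in\{d,d+1,\dots,\infty\}$ of the model is the dimension, modulo constants, of the span of the coordinates of all the scores $\ell_\theta$. By integrating or differentiating in $\theta$, it is the least dimension of a statistic $T$ for which the densities have the exponential form
\[
p_\theta(u)=\exp\{\alpha(\theta)^\top T(u)-\alpha_0(\theta)\}.
\]

\begin{theorem}\label{free}
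Let $\kappa<1$.
\begin{enumerate}
\item If $\gamma=0$, privacy is free at level $\rho$ if and only if $\rho\ge d/(2h)$.
\item If $\gamma>0$, privacy is free at some finite level if and only if $r<\infty$.
\item If $\gamma>0$ and $\theta\mapsto\ell_\theta\in L^2(\mu)^d$ is real analytic in the interior of $\Theta$, privacy is free at level $\rho$ if and only if $\rho\ge r/(2h)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Part 1 follows from Theorem~\ref{curator}. Every design satisfies
\begin{equation}\label{pyth}
v(\theta)=\tr J_\theta^{-1}+\tr\Cov_\theta(\psi_\theta-\psi_\theta^*)+\tr\Gamma(\theta,\theta),
\end{equation}
because $\psi_\theta-\psi^*_\theta$ is uncorrelated with $\ell_\theta$. In particular $wv\ge1$. If $r<\infty$, the design $(\psi^*,0)$ has $wv=1$, and it is $(1,r/(2h))$-private by Lemma~\ref{props}(c). Theorem~\ref{main} now gives sufficiency in parts 2 and 3.

Conversely, suppose privacy is free at level $\rho$ and $\gamma>0$. By Theorem~\ref{main}, there are $(\gamma/2,\rho)$-private designs with $\sup wv\to1$. By (\ref{pyth}), along this sequence $\psi_F\to\psi_F^*$ modulo constants and $\Gamma_F\to0$, for every finite $F$. Lower semicontinuity and Lemma~\ref{props}(c) yield
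\[
\rank\Cov_\theta\psi_F^*\le2h\rho\quad\text{for all finite }F\subseteq N_{\gamma/2}(\theta).
\]
The set $N_{\gamma/2}(\theta)$ contains all parameters within $\gamma/(2\Lambda)$ of $\theta$. So the scores in each such ball span at most $2h\rho$ dimensions modulo constants. Finitely many balls cover $\Theta$, whence $r<\infty$. In the analytic case, a continuous linear functional that vanishes on the scores in one ball vanishes on all scores, whence $r\le2h\rho$.
\end{IEEEproof}

Table~\ref{tab} lists examples. For a mixture $(1-\theta)q_0+\theta q_1$ with $q_0>0$ and $\theta\in[\frac14,\frac34]$, the score is $x/(1+\theta x)$, where $x=q_1/q_0-1$. Up to constants and scaling these are the Cauchy kernels $1/(1+\theta x)$. Hence $r=k-1$ if $x$ takes $k\ge2$ values, and $r=\infty$ if its law has infinite support. Cauchy location scores have distinct poles and Laplace location scores have distinct jumps, so both families have infinite rank.

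\begin{table}[ht]
\centering
\caption{Least leakage of efficient estimation, in units of $1/(2hn)$ nats.}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
Model&Curator, or $\gamma=0$&Any $\gamma>0$\\\hline
Gaussian mean, product Bernoulli&$d$&$d$\\\hline
Analytic model of rank $r$&$d$&$r$\\\hline
Mixing weight, $k$ likelihood ratios&$1$&$k-1$\\\hline
Mixing weight of two Gaussians&$1$&$\infty$\\\hline
Cauchy or Laplace location&$1$&$\infty$\\\hline
\end{tabular}
\end{table}

Collusion affects more than exact efficiency. It can multiply the error by a factor exponential in $d$.

\begin{proposition}\label{gap}
Let $\gamma>0$, $\alpha=\gamma/4$, $d\ge3$ and $w=1$. Consider the densities $p_\theta(u)=1+\alpha\sin(\theta^\top u)$ relative to the uniform law on $[-\pi,\pi]^d$, with $\Theta=[1,2]^d$. Then
\[
\liminf_nnR_n(\rho/n)\ge\frac{d\,2^d}{14\alpha^2\rho},
\]
whereas the corresponding limit for a trusted curator is at most $\frac{2d}{\alpha^2}\big(1+\frac d{2\rho}\big)$.
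\end{proposition}
\begin{IEEEproof}
Here $\E$ without a subscript refers to the uniform law. Since $|\E e^{2i\theta_ju_j}|\le1/(2\pi)$, every unit vector $z$ satisfies
\[
|\E[(z^\top u)^2\cos(2\theta^\top u)]|\le\tfrac{\pi^2}3\,d\,(2\pi)^{2-d}\le\tfrac{\pi^2}6.
\]
Hence $J_\theta=\alpha^2\E[uu^\top\cos^2(\theta^\top u)/p_\theta]\succeq\alpha^2I/2$. The curator bound follows from $v^*_\theta(\rho)\le(1+d/(2\rho))\tr J_\theta^{-1}$.

For the lower bound, $(1-\alpha)/(1+\alpha)\ge1-\gamma/2$, so $N_{\gamma/2}(\theta)=\Theta$. Fix $\theta$ and a $(\gamma/2,\rho)$-private design with $v\le V$. Let $F=\{1,2\}^d$, and let $g$ have blocks $g_{\theta'}=\nabla p_{\theta'}/p_\theta$. Then $\tr\Cov_\theta(\psi_F,g)=d\,2^d$.

The functions $\cos(\theta'^\top u)$, $\theta'\in F$, are orthogonal under the uniform law, with squared norm $1/2$. As $\|u\|^2\le\pi^2d$, Cauchy--Schwarz gives
\[
\|\Cov_\theta g\|\le\frac{\alpha^2\pi^2d}{2(1-\alpha)}\le7\alpha^2d.
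\]
Also $hp_\theta\le p_{\theta'}$, so $\tr(h\Cov_\theta\psi_F+\Gamma_F)\le2^dV$. Testing (\ref{lambda}) with $xg$ gives $\rho\ge xd\,2^d-\frac72x^2\alpha^2d\,2^dV$ for every $x>0$. Optimize over $x$ and apply Theorem~\ref{main}.
\end{IEEEproof}

\begin{remark}
The lower bounds for $\gamma>0$ in Theorem~\ref{free} and Proposition~\ref{gap} also hold when users have different encoders, if the leakage is bounded for every target and all $\mathcal T,\mathcal D$ of the given sizes. Both proofs use only one pair $(\theta,F)$ at a time, so the coupling may depend on that pair. Mark each of the $n$ users independently with probability $\tau$. A marked user has data from $p_\theta$ and keeps the same data and signal in all experiments. An unmarked user draws from $(p_{\vartheta_{\theta'}}-\tau p_\theta)/(1-\tau)$ in experiment $\theta'$. Let $H$ be a uniformly random ordered subset of the marked users. The first equality of (\ref{transfer}) then follows from this random choice instead of symmetry, and (\ref{dpi}) follows by conditioning on $\mathcal S$, which includes the choice. The other steps are unchanged.
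\end{remark}

\section{Conclusion}
We determined the first-order tradeoff between error, leakage and collusion for over-the-air estimation in regular models with bounded score. Noisy linear statistics, disclosed according to the population that sent them, are asymptotically optimal. Without leaked signals they match a trusted curator. Once any positive fraction of the signals leaks, free privacy survives exactly for subfamilies of finite-dimensional exponential families. The results concern a fixed model as $n\to\infty$. We have not determined the limit at jumps of $V_\gamma$, the exact constant under collusion for user-dependent encoders, or the tradeoff for general models with unbounded score.

\appendices
\section{Proof of Lemma~\ref{dv}}
Let $\bar g=g-\E_\vartheta g$, with $\|\bar g\|\le C$. For $\|x\|\le\eta$,
\[
\log\E_\vartheta e^{x^\top\bar g}\le\tfrac12e^{C\eta}\,x^\top(\Cov_\vartheta g)x.
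\]
Put $\Xi'=\Xi\,\mathbf 1\{\|\Xi\|\le\eta\sqrt n\}$. The Donsker--Varadhan inequality states that $D(P\|Q)\ge\E_P\phi-\log\E_Qe^\phi$. Apply it to the law of $U$ given $(\Xi,\xi)$, with $Q=p_\vartheta$ and $\phi=\Xi'^\top\bar g/\sqrt n$. Averaging gives
\[
nI(U;\Xi\mid\xi)\ge\sqrt n\,\E[\Xi'^\top\bar g(U)]-\tfrac12e^{C\eta}\,\E[\Xi^\top(\Cov_\vartheta g)\Xi].
\]
We have $\sqrt n\,\E\|\Xi-\Xi'\|\le\eta^{-1}\E[\|\Xi\|^2\mathbf 1\{\|\Xi\|>\eta\sqrt n\}]\to0$, and $\Cov_\vartheta g\to\Cov_\theta g$ uniformly. Since $\eta$ is arbitrary, the lemma follows.

\section{Proof of Lemma~\ref{finite}}
After centering, the functions $\psi_{\theta'}$ are uniformly bounded in $L^2(\mu)$. The matrices $\Gamma(\theta',\theta')$ are also uniformly bounded. The weight $w$ and the map $\theta\mapsto p_\theta\ell_\theta$ are uniformly continuous, and $\Cov_\theta\psi\preceq e^{\Lambda\delta}\Cov_{\theta'}\psi$ when $\|\theta-\theta'\|\le\delta$. For small $\delta$ and any finite $\delta/2$-net $F$, the pair $(\psi_F,\Gamma_F)$ therefore satisfies (ii), with $\frac14$ and $\eta/2$ in place of $\frac12$ and $\eta$.

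For small $x>0$, replace $\Gamma_F$ by
\[
\Gamma'=(1+x)\Gamma_F+xc\Cov_\mu\psi_F+xI.
\]
Since $S=\Cov_\theta\psi_F\preceq c\Cov_\mu\psi_F$, we have $hS+\Gamma'\succeq(1+x)(hS+\Gamma_F)+xI$. By Lemma~\ref{props}, the blocks in $F\cap N_{\gamma'}(\theta)$ now have $\lambda_\theta\le\rho/(1+x)$. As $\Gamma'\succ0$, this quantity is continuous in $\psi_F$, uniformly over $\theta$ and subsets of $F$. We may thus replace $\psi_F$ by a bounded approximation while keeping (ii) and a leakage bound strictly below $\rho$.

For block $0$, consider the secants $(p_\theta-p_{\theta'})/\|\theta-\theta'\|$. Their closure in $L^2(\mu)$ is compact and consists of secants and of functions $p_\theta\ell_\theta^\top z$ with $\|z\|=1$. None of these is zero, so each has inner product greater than $1$ with some bounded function. A finite subcover gives the coordinates of a function $\varphi_0$ satisfying (i).

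Finally take $\Gamma=KI\oplus\Gamma'$. By (\ref{schur}), the change in leakage caused by block $0$ tends to zero uniformly as $K\to\infty$. This gives (iii).

\section{Proof of Lemma~\ref{leak}}
Give $\mathbf N$ to the processor, and write $\bar\varphi=\varphi-\E_{\theta_n}\varphi$. From the rescaled first part of $Y_H$, subtract the contribution of $U_{H\setminus H'}$, the centering constants, and the conditional mean of the masks given the slots and $\mathbf N$. What remains is
\[
\Xi=\frac1{\sqrt n}\sum_{i\in H'}\bar\varphi(U_i)+\mathcal N(0,\Gamma+C_{\mathbf N}).
\]
Given $\mathbf N$, the slots are independent of $\Xi$ and the data jointly. Thus $L_{\theta_n}\le I(U_1;\mathbf N,\Xi\mid U_{H\setminus H'})$.

Condition on $U_{H\setminus H'}$. Let $x=n^{-1/2}\sum_{i\in H'\setminus\{1\}}\bar\varphi(U_i)$. Let $y$ be the vector of Poisson means contributed by $H\setminus\{1\}$. If there are any locks then $t>0$, so the entries of $y$ are bounded above and away from zero for large $n$.

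Let $k(\cdot\mid x,y)$ be the density of $(\mathbf N,\Xi)$ when $\mathbf N$ has independent Poisson entries with means $y$, and $\Xi\sim\mathcal N(x,\Gamma+C_{\mathbf N})$ given $\mathbf N$. Let $\mathbb Q$ be the resulting joint law of $(x,y,\mathbf N,\Xi)$. Including the data $u$ of user $1$ shifts $x$ by $\bar\varphi(u)/\sqrt n$ and $y$ by $O(1/n)$. Expanding the Gaussian and Poisson densities, the likelihood ratio relative to $\mathbb Q$ is
\[
1+n^{-1/2}\bar\varphi(u)^\top\zeta+O(1/n)\quad\text{in }L^3(\mathbb Q),\qquad\zeta=(\Gamma+C_{\mathbf N})^{-1}(\Xi-x),
\]
uniformly in $u$ and in the conditioning. The likelihood ratio of $(\mathbf N,\Xi)$ is its conditional expectation. It therefore has the same expansion, with $\zeta$ replaced by $\hat\zeta=\E_{\mathbb Q}[\zeta\mid\mathbf N,\Xi]$.

Mutual information is at most the average divergence from any reference law that does not depend on $u$. Also $z\log z-z+1\le\frac12(z-1)^2+|z-1|^3$ for $z\ge0$. For each value of the conditioning we conclude that
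\[
nI(U_1;\mathbf N,\Xi)\le\tfrac12\tr\big[S\,\E_{\mathbb Q}[\hat\zeta\hat\zeta^\top]\big]+o(1).
\]

The contribution of $U_{H\setminus H'}$ to $y$ converges in probability to a constant. Take any sequence of conditioning values along which it converges to that constant. By the central limit theorem and the law of large numbers, $x$ converges in law to $\mathcal N(0,hS)$, and the entries of $y$ converge in probability to $bt\,\E_\theta q$. At each fixed value of $(\mathbf N,\Xi)$, both $k$ and $\zeta k$ are bounded continuous functions of $(x,y)$. Hence the density of $(\mathbf N,\Xi)$ converges pointwise to a positive density, and $\hat\zeta$ converges pointwise to $(hS+\Gamma+C_{\mathbf N})^{-1}\Xi$.

Given $\mathbf N$, the vector $\zeta$ is centered Gaussian with covariance at most $\Gamma^{-1}$. So $\E_{\mathbb Q}\|\hat\zeta\|^4$ is uniformly bounded. Scheff\'e's lemma and uniform integrability give
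\[
\E_{\mathbb Q}[\hat\zeta\hat\zeta^\top]\to\E\big[(hS+\Gamma+C_{\mathbf N})^{-1}\big].
\]
Bounded convergence removes the conditioning and completes the proof.
\end{document}
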